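# Learning Ontologies from Possible Worlds: A Dichotomy for $\mathcal{EL}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epistemic learning model of Ozaki and Troquard, a learner asks an expert what she knows, and $\mathcal{EL}$ ontologies are not polynomial query learnable. We let the learner also ask which worlds the expert considers possible, and classify all combinations of the resulting five kinds of query. We first prove that $\mathcal{EL}$ ontologies are not polynomial query learnable from finite interpretations with membership and equivalence queries. The lower bound is unconditional. It persists when both epistemic queries are added and the expert names an offending individual in every world she rejects. We then prove that if the learner may choose the individual to be checked, all $\mathcal{EL}$ ontologies are exactly learnable in polynomial time. The same algorithm learns all $\mathcal{ELI}$ ontologies.

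## 1 Introduction

The description logic $\mathcal{EL}$ builds concepts from conjunctions and existential restrictions, and is the logical core of the OWL 2 EL profile [5]. An expert's knowledge in this language can be described by the statements that follow from it, or by the worlds that it leaves open.

**Example 1.** Mira is a baker, and Tom wants to learn her ontology
$$\{\ \mathsf{Sourdough}\sqsubseteq\exists\mathsf{madeWith}.\mathsf{Starter},\quad \mathsf{Starter}\sqsubseteq\exists\mathsf{madeWith}.\mathsf{Starter}\ \}.$$
He can ask whether every starter is made with something. He can also ask for a statement that does not follow from what she has told him so far.

These two questions are the $\mathbf K$-membership and example queries of Ozaki and Troquard [17], who relate them to Angluin's exact learning model [1]. Konev, Lutz, Ozaki and Wolter [14] showed that $\mathcal{EL}$ ontologies are not polynomial query learnable from entailments, and this carries over to the epistemic model. Data retrieval examples do not help either [15]. The known polynomial algorithms restrict one side of every inclusion [14], and the implemented algorithm for terminologies is exponential [7].

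Konev et al. propose studying other kinds of queries and counterexamples, interpretations in particular. The semantics of epistemic logic suggests the same step, since it represents Mira's knowledge as a set of interpretations.

**Example 2.** Tom describes a world with two individuals: a sourdough loaf, and a starter with which the loaf is made. Mira replies that this world is impossible. Later Tom shows her a draft ontology, and she describes a world that exactly one of them considers possible.

This protocol is *learning from interpretations*. Propositional Horn theories are learnable in polynomial time both from interpretations [3] and from entailments [8]. For $\mathcal{EL}$, interpretations look more promising than entailments. The lower bound of [14] hides a concept that the expert never has to mention, whereas a model has to contain a witness for every existential restriction that applies in it. On the other hand, a verdict on a whole world may be unrelated to what the learner wanted to test.

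**Example 3.** Tom wanted to know whether he had described the loaf correctly. He had, and the world is impossible only because the starter is made with nothing. A *local* query asks whether one chosen individual, here the loaf, obeys Mira's axioms.

We show that polynomial learnability depends on exactly this distinction (Figure 1). The first contribution is that $\mathcal{EL}$ is not polynomial query learnable from interpretations, even with the epistemic queries added. The second is a polynomial time algorithm with local queries for unrestricted $\mathcal{EL}$ and $\mathcal{ELI}$ ontologies. Its hypotheses are ordinary ontologies over the signature of the target, with no more inclusions than the target has.

| Available queries | $\mathcal{EL}$ ontologies are | Source |
|---|---|---|
| MEM, EX | not polynomial query learnable | [14, 17] |
| POS, WEQ | not polynomial query learnable | Theorem 2 |
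| MEM, EX, POS, WEQ | not polynomial query learnable | Theorem 2 |
| MEM, EX, POS, LOC | not polynomial query learnable | Theorem 3 |
| LOC, WEQ | polynomial time learnable | Theorem 4 |

*Figure 1. MEM, EX, POS, WEQ and LOC denote $\mathbf K$-membership, example, possibility, world equivalence and local queries.*

Section 2 defines the queries and states the dichotomy (Theorem 1). Section 3 proves the lower bounds, and Section 4 presents the algorithm. Three lemmas are proved in the appendix.

## 2 Learning with possible worlds

We fix notation for concepts and interpretations, and then extend the epistemic learning model by queries about worlds.

### 2.1 Concepts, trees and products

$\mathcal{EL}$ concepts are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$. The logic $\mathcal{ELI}$ also allows $\exists r^-.C$. The semantics is the usual one [5]. An *ontology* is a finite set of inclusions $C\sqsubseteq D$. The size $|X|$ of an object is the length of the string representing it, where names and domain elements have length one. The *label* of an element is the set of concept names it satisfies.

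A *pointed interpretation* is a pair $x=(\mathcal I,d)$ with $\mathcal I$ finite and $d\in\Delta^{\mathcal I}$. We write $x\models C$ if $d\in C^{\mathcal I}$. We say that $x$, or $d$, *conforms* to $\mathcal O$ if $x\models C$ implies $x\models D$ for every $C\sqsubseteq D\in\mathcal O$. So $\mathcal I\models\mathcal O$ iff all elements of $\mathcal I$ conform to $\mathcal O$.

We write $x\to y$ if there is a homomorphism from $x$ to $y$ that preserves the distinguished element. A concept is identified with its tree, viewed as an interpretation pointed at the root. We use the following standard facts [5, 14].

- $x\models C$ iff $C\to x$, and such a homomorphism can be found in polynomial time.
- The direct product satisfies $z\to x\times y$ iff $z\to x$ and $z\to y$. Hence $x\times y$ satisfies exactly the concepts that both factors satisfy, and it conforms to $\mathcal O$ if both factors do.
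- $\mathcal{EL}$ concepts are preserved along simulations.
- Two inequivalent ontologies are distinguished by a finite interpretation.

### 2.2 A learning model based on possible worlds

There is one learner and one expert. The expert holds a target ontology $\mathcal O$, and the learner knows its signature.

**Definition 1 (Epistemic queries [17]).** The expert keeps a set $\mathcal K$ of inclusions, initially empty. On input an inclusion $\alpha$, the oracle MEM says whether $\mathcal O\models\alpha$, and if so adds $\alpha$ to $\mathcal K$. The oracle EX returns an inclusion $\alpha$ with $\mathcal O\models\alpha$ and $\mathcal K\not\models\alpha$ and adds it to $\mathcal K$, or reports that there is none.

In [17] the expert stores $\mathbf K_j\alpha$ in place of $\alpha$, where $j$ is the learner. The two formulations agree, as observed in the proof of Theorem 1 there.

**Definition 2 (Possibility query).** On input a finite interpretation $\mathcal I$, the oracle POS says whether $\mathcal I\models\mathcal O$. If not, it also names an element of its choice that does not conform to $\mathcal O$.

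**Definition 3 (World equivalence query).** On input an ontology $\mathcal H$ in the language of the target, the oracle WEQ says 'yes' if $\mathcal H\equiv\mathcal O$. Otherwise it returns a finite interpretation of its choice that is a model of exactly one of $\mathcal H$ and $\mathcal O$.

**Definition 4 (Local query).** On input a pointed interpretation $x$, the oracle LOC says whether $x$ conforms to $\mathcal O$.

Without the named element, POS and WEQ are Angluin's membership and equivalence queries for learning from interpretations. LOC is the membership query for the pointed examples of Funk, Hosemann and Lutz [9]. It can be answered by model checking in polynomial time. Its answers depend on the axioms of $\mathcal O$ and not only on their consequences [9, Example 1].

A *learner* is a deterministic algorithm that halts with an ontology equivalent to the target, whichever legal answers it receives. The *cost* of a query is the size of its input, and at least one. A class is *polynomial query learnable* if it has a learner whose total cost is, at every step, bounded by a polynomial in $|\mathcal O|$ and the size of the largest answer so far. *Polynomial time learnability* bounds the running time in the same way.

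**Theorem 1.** *Let $\mathsf Q\subseteq\{\mathrm{MEM},\mathrm{EX},\mathrm{POS},\mathrm{WEQ},\mathrm{LOC}\}$. If $\mathsf Q$ contains both LOC and WEQ, then $\mathcal{EL}$ ontologies are polynomial time learnable with the queries in $\mathsf Q$. Otherwise they are not polynomial query learnable with these queries.*

This follows from Theorems 2, 3 and 4 below.

## 3 Limits of polynomial learnability

Both lower bounds use a family of targets indexed by a secret $\tau$. We answer each query in a way that does not depend on $\tau$ and is legal for all but an exponentially small fraction of the secrets. Throughout this section, $n\ge4$ and all concepts are in $\mathcal{EL}$.

### 3.1 Uninformative examples

Example queries are handled by a device adapted from [14]. Take concept names $G$ and $A_k^e$ and role names $g_k$, for $1\le k\le n$ and $e\in\{0,1\}$. For a concept $D$, let $\mathcal G[D]$ consist of
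$$A_k^e\sqsubseteq\exists g_k.D\quad\text{for all }k,e,\qquad\qquad \exists g_1.D\sqcap\dots\sqcap\exists g_n.D\sqsubseteq G .$$
For every $D$ and every $\eta\in\{0,1\}^n$, this ontology entails the inclusion
$$\alpha_\eta:\qquad A_1^{\eta_1}\sqcap\dots\sqcap A_n^{\eta_n}\sqsubseteq G.$$

**Lemma 1.** *Let $\mathcal J$ be an interpretation with an element $d$ that has an empty label and no incoming edges. For a set $T$ of names $A_k^e$, let $\mathcal J_T$ result from giving $d$ the label $T$. Let $\mathcal O_1$ be an ontology such that $\mathcal J_T\models\mathcal O_1$ whenever, for some $k$, the set $T$ contains neither $A_k^0$ nor $A_k^1$. Then every set $\mathcal K$ of fewer than $2^n$ consequences of $\mathcal O_1$ fails to entail some $\alpha_\eta$.*

*Proof.* Elements other than $d$ satisfy the same concepts in all $\mathcal J_T$, and $\mathcal J_\emptyset\models\mathcal O_1$. So a consequence $C\sqsubseteq D$ of $\mathcal O_1$ can fail only at $d$.

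Put $T_\eta=\{A_1^{\eta_1},\dots,A_n^{\eta_n}\}$, and suppose that $C\sqsubseteq D$ fails in $\mathcal J_{T_\eta}$ and $\mathcal J_{T_{\eta'}}$ with $\eta\ne\eta'$. Then $C$ holds at $d$ in $\mathcal J_{T_\eta\cap T_{\eta'}}$, which is a model of $\mathcal O_1$. So $D$ holds at $d$ there, and hence in $\mathcal J_{T_\eta}$, a contradiction. Thus each member of $\mathcal K$ fails in at most one $\mathcal J_{T_\eta}$. Some $\mathcal J_{T_\eta}$ is therefore a model of $\mathcal K$, and it violates $\alpha_\eta$. ∎

### 3.2 Learning without local queries

**Theorem 2.** *There is a family of $\mathcal{EL}$ ontologies of size $O(n^9)$ over a common signature on which every learner with MEM, EX, POS and WEQ can be forced to incur cost at least $2^{n-2}$, by answers of size polynomial in $n$. This holds even if every WEQ query is charged one unit, whatever the size of its hypothesis.*

The secret is a word $\tau$, and the target requires every individual to have a path spelling $\tau$. The learner would like to submit a world that offers such paths for about half of all words. We add axioms under which every small model either offers almost all words at every element, or almost none at some element. At the same time, enough small models must remain to refute the learner's hypotheses.

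**Words.** Let $N=8n^2$, $\Gamma=\mathbb Z_N$ and $\ell=n(2N+1)$. We read a word in $\Gamma^\ell$ as $n$ *blocks* $uvc$, where $u=u_0\cdots u_{N-1}$, $v=v_0\cdots v_{N-1}$ and $c\in\Gamma$. The last position of a block is a *check position*. For $i\in\Gamma$, let $L_i$ be the set of words in which every block satisfies $u_i+v_i=c$.

The language $L_i$ is recognised by keeping a running sum $z\in\Gamma$. The transition on letter $a$ at position $j$ is
$$\delta_{i,j}(z,a)=\begin{cases}z+a&\text{if $j$ is the position of $u_i$ or $v_i$ in its block,}\\ 0&\text{if $j$ is a check position and $a=z$,}\\ \text{undefined}&\text{if $j$ is a check position and $a\ne z$,}\\ z&\text{otherwise.}\end{cases}$$
For $0\le j\le\ell$, let $L_{i,j,z}\subseteq\Gamma^{\ell-j}$ be the set of words that can be read at positions $j+1,\dots,\ell$ starting from $z$. All these sets are non-empty, $L_{i,0,0}=L_i$, and $L_{i,\ell,z}$ consists of the empty word.

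**Targets.** We use concept names $E_0,\dots,E_\ell$, $M$ and $Q_{i,z}$, and role names $t_0,t_1$ and $r_a$. The ontology $\mathcal O_0$ contains the following inclusions, for $b\in\{0,1\}$, $1\le j\le\ell$ and $a,c,i,z\in\Gamma$.

1. $\top\sqsubseteq\exists t_b.E_0$ and $E_{j-1}\sqsubseteq\exists r_a.E_j$.
2. $E_{j-1}\sqcap M\sqsubseteq\exists r_a.(E_j\sqcap M)$, if $j>2N$.
3. $M\sqsubseteq Q_{i,z}$, and $E_{j-1}\sqcap\exists r_a.(E_j\sqcap Q_{i,z'})\sqsubseteq Q_{i,z}$ whenever $\delta_{i,j}(z,a)=z'$.
4. $E_{j-1}\sqcap\exists t_0.Q_{c,0}\sqcap\exists t_1.Q_{c,0}\sqsubseteq\exists r_c.(E_j\sqcap M)$, if $j$ is a check position.

We refer to them as (1)–(4). For $\tau=\tau_1\cdots\tau_\ell\in\Gamma^\ell$, put
$$D_\tau=E_0\sqcap\exists r_{\tau_1}.(E_1\sqcap\exists r_{\tau_2}.(E_2\sqcap\cdots\exists r_{\tau_\ell}.(E_\ell\sqcap M)\cdots)).$$
Let $\mathcal O[D]=\mathcal O_0\cup\mathcal G[D]\cup\{\top\sqsubseteq\exists t_0.D,\ \top\sqsubseteq\exists t_1.D\}$. The targets are the ontologies $\mathcal O_\tau=\mathcal O[D_\tau]$, of size $O(\ell N^3)=O(n^9)$. Probabilities refer to a uniformly random $\tau$.

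**Possibility queries.** The next lemma is the central step.

**Lemma 2.** *Let $\mathcal I$ be a model of $\mathcal O_0$ with $q\le2^n$ elements. At least one of the following holds.*

*(a) There are $d$ and $b$ such that $\Pr[d\in(\exists t_b.D_\tau)^{\mathcal I}]\le2^{-n}$.*

*(b) $\Pr[D_\tau^{\mathcal I}\ne E_0^{\mathcal I}]\le q\,2^{-n}$.*

*Proof.* Put $\Gamma_b(d)=\{i\in\Gamma\mid d\notin(\exists t_b.Q_{i,0})^{\mathcal I}\}$.

*Case 1: $|\Gamma_b(d)|\ge N/4$ for some $d$ and $b$.* Let $W$ be the set of words $\tau$ with $d\in(\exists t_b.D_\tau)^{\mathcal I}$. Each $\tau\in W$ has a witness $e_0,\dots,e_\ell$, where $e_0$ is a $t_b$-successor of $d$, each $e_j$ satisfies $E_j$, each $(e_{j-1},e_j)$ is an $r_{\tau_j}$-edge, and $e_\ell$ satisfies $M$. If $\tau\in L_i$, then applying (3) backwards along the witness shows that $e_0$ satisfies $Q_{i,0}$. So $W\cap L_i=\emptyset$ for all $i\in\Gamma_b(d)$.

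Cut each word into its $3n$ pieces $u$, $v$, $c$. Fix $3n+1$ elements, one for each cut and each end. The words with a witness through these elements form a product
$$R=U_1\times V_1\times C_1\times\dots\times U_n\times V_n\times C_n\subseteq W,$$
because the segments of such witnesses can be recombined. At most $q^{3n+1}$ such products cover $W$.

Take a non-empty product $R$ and $i\in\Gamma_b(d)$. As $R\cap L_i=\emptyset$, there is a block $k$ such that no $u\in U_k$, $v\in V_k$, $c\in C_k$ satisfy $u_i+v_i=c$. Fix $c\in C_k$, and let $X=\{u_i\mid u\in U_k\}$ and $X'=\{v_i\mid v\in V_k\}$. Then $X$ and $c-X'$ are disjoint, so $|X|\,|X'|\le N^2/4$. Membership in $R$ therefore imposes a condition of probability at most $1/4$ on these two positions.

Different indices $i$ concern different positions, so these conditions are independent and $\Pr[\tau\in R]\le4^{-N/4}=2^{-4n^2}$. Hence
$$\Pr[\tau\in W]\le 2^{n(3n+1)}\,2^{-4n^2}\le2^{-n},$$
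which is (a).

*Case 2: $|\Gamma_b(d)|<N/4$ for all $d$ and $b$.* Using (1), fix an $r_a$-successor in $E_j^{\mathcal I}$ for every $j$, every $a$ and every element of $E_{j-1}^{\mathcal I}$. From a given $e_0\in E_0^{\mathcal I}$, the word $\tau$ now determines a path $e_0,\dots,e_\ell$, where $e_{j-1}$ depends only on $\tau_1\cdots\tau_{j-1}$.

Suppose that $\tau_j\notin\Gamma_0(e_{j-1})\cup\Gamma_1(e_{j-1})$ at some check position $j$. Then (4) provides an $r_{\tau_j}$-successor of $e_{j-1}$ in $E_j\sqcap M$, and (2) continues from it along the rest of $\tau$. So $e_0\in D_\tau^{\mathcal I}$.

Given the earlier letters, this happens with probability at least $1/2$ at each of the $n$ check positions. Thus $\Pr[e_0\notin D_\tau^{\mathcal I}]\le2^{-n}$. Since always $D_\tau^{\mathcal I}\subseteq E_0^{\mathcal I}$, a union bound over $e_0$ gives (b). ∎

**World equivalence queries.** The *skeleton* $\mathcal S$ has elements $0,\dots,\ell$. Element $j$ has label $\{E_j\}$, a $t_0$-edge and a $t_1$-edge to $0$, and, if $j<\ell$, an $r_a$-edge to $j+1$ for every $a$. It is a model of $\mathcal O_0$. It is a model of no $\mathcal O_\tau$, because $M$ is empty.

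We also need small models of almost all targets. Write $w^{-1}R=\{w'\mid ww'\in R\}$. Let $b\in\{0,1\}$, and let $X\subseteq\Gamma^\ell$ have the form $wL_{i,|w|,z}$. The interpretation $\mathcal P_{b,X}$ has as elements the pairs
$$(j,\ w'^{-1}X')\qquad\text{with }0\le j\le\ell,\quad w'\in\Gamma^j,\quad X'\in\{X,L_0,\dots,L_{N-1}\}.$$
We call $j$ the *level* of $(j,R)$. The set $R$ lists the continuations that will not lead to $M$. It is empty, or of the form $L_{i',j,z'}$, or a suffix of $w$ followed by $L_{i,|w|,z}$. So there are at most $(\ell+1)(N^2+2)$ elements.

If $j+1$ is a check position and $R\ne\emptyset$, then all words of $R$ start with the same letter, which we denote by $c(j,R)$. In all other cases put $c(j,R)=0$. The element $(j,R)$ has:

- the name $E_j$, the name $M$ iff $R=\emptyset$, and the name $Q_{i',z'}$ iff $L_{i',j,z'}\not\subseteq R$;
- an $r_a$-edge to $(j+1,a^{-1}R)$ for every $a$, if $j<\ell$;
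- a $t_b$-edge to $(0,X)$ and a $t_{1-b}$-edge to $(0,L_{c(j,R)})$.

**Lemma 3.** *For all $b$ and $X$, $\Pr[\mathcal P_{b,X}\not\models\mathcal O_\tau]\le2^{-n}$.*

*Proof.* Inclusions (1) and (2) clearly hold. The first part of (3) holds because the sets $L_{i,j,z}$ are non-empty. For the second part, let $\delta_{i,j}(z,a)=z'$. If $w\in L_{i,j,z'}\setminus a^{-1}R$, then $aw\in L_{i,j-1,z}\setminus R$, as required.

For (4), let $(j-1,R)$ satisfy the left-hand side. The element $(0,L_c)$ does not satisfy $Q_{c,0}$, so $c\ne c(j-1,R)$. Hence $c^{-1}R=\emptyset$, and the $r_c$-successor satisfies $E_j\sqcap M$.

The inclusions of $\mathcal G[D_\tau]$ hold vacuously. Finally, $(0,R)$ satisfies $D_\tau$ iff $\tau\notin R$. So $\mathcal P_{b,X}\models\mathcal O_\tau$ unless $\tau\in X\cup L_0\cup\dots\cup L_{N-1}$. In each of these $N+1$ sets, the $n$ check letters are determined by the preceding letters. The probability is therefore at most $(N+1)N^{-n}\le2^{-n}$. ∎

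The next lemma is the reason for having two roles $t_0$ and $t_1$. It yields small counterexamples for hypotheses of any role depth.

**Lemma 4.** *Every inclusion that fails in $\mathcal S$ fails in some $\mathcal P_{b,X}$.*

*Proof.* Let $j\in C^{\mathcal S}\setminus D^{\mathcal S}$. In $\mathcal S$ and in every $\mathcal P_{b,X}$, all roles are partial functions, and they act on levels in the same way. The labels agree except for the additional names $M$ and $Q_{i,z}$ in $\mathcal P_{b,X}$. In particular, $C$ holds at all elements of level $j$. We find one at which $D$ fails.

Since roles are functional, the tree of $D$ has a node, reached by a sequence $\omega$ of roles, with one of two properties. Either $\omega$ cannot be followed from $j$ in $\mathcal S$, or it leads to an element $j'$ that lacks a name $A$ carried by the node. In the first case $D$ fails at all elements of level $j$. The same is true in the second case, unless $A$ is $M$ or some $Q_{i,z}$.

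So let $A\in\{M,Q_{i,z}\}$, where $i$ and $z$ are arbitrary if $A=M$. The element $(j',L_{i,j',z})$ satisfies neither $M$ nor $Q_{i,z}$. It suffices to reach it by $\omega$ from level $j$.

- Suppose that $\omega$ contains $t_0$ or $t_1$. Let $t_b$ be the last such role, and let $w\in\Gamma^{j'}$ be spelled by the roles after it. Take $X=wL_{i,j',z}$, and start at any element of level $j$ in $\mathcal P_{b,X}$.
- Otherwise $\omega$ spells some $w_2\in\Gamma^{j'-j}$. Take any $w_1\in\Gamma^j$ and $X=w_1w_2L_{i,j',z}$, and start at $(j,w_1^{-1}X)$ in $\mathcal P_{0,X}$. ∎

**$\mathbf K$-membership queries.** Let $\mathcal O_1$ consist of $\mathcal O_0$, all inclusions $A_k^e\sqsubseteq\exists g_k.E_0$, and all $\alpha_\eta$. Every $\mathcal O_\tau$ entails $\mathcal O_1$. The following lemma is proved in Appendix A.

**Lemma 5.** *If $\mathcal O_1\not\models C\sqsubseteq D$, then $\Pr[\mathcal O_\tau\models C\sqsubseteq D]\le(|C|+|D|+1)\,2^{-n}$.*

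*Proof of Theorem 2.* As long as the total cost, including the current query, is below $2^{n-2}$, we answer as follows.

- **MEM.** Answer according to $\mathcal O_1$.
- **EX.** Return some $\alpha_\eta$ with $\mathcal K\not\models\alpha_\eta$. It exists by Lemma 1, since $\mathcal K$ contains only consequences of $\mathcal O_1$. Here $\mathcal J$ is $\mathcal S$ with a new element $d$ that has edges to $0$ for $t_0$, $t_1$ and all $g_k$.
- **POS.** If $\mathcal I\not\models\mathcal O_0$, say 'no' and name an element that does not conform to $\mathcal O_0$. Otherwise apply Lemma 2. If (a) holds, say 'no' and name $d$. If not, answer as for the target $\mathcal O[E_0]$.
- **WEQ.** If $\mathcal S\models\mathcal H$, return $\mathcal S$. Otherwise return some $\mathcal P_{b,X}\not\models\mathcal H$, which exists by Lemma 4.

All answers have size polynomial in $n$. By Lemmas 2, 3 and 5, the answer to a query of cost $q$ is illegal for at most a fraction $2q\,2^{-n}$ of the words $\tau$. So all answers are legal for at least half of the targets.

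Suppose that the learner halts within this budget, with output $\mathcal H$. The rule for WEQ gives an interpretation that distinguishes $\mathcal H$ from $\mathcal O_\tau$ for all but a fraction $2^{-n}$ of the words. Hence there is a target for which all answers were legal and the output is wrong, a contradiction. ∎

### 3.3 Learning without world equivalence queries

Local queries are also insufficient if the expert never supplies a world.

**Theorem 3.** *For all sufficiently large $n$, there is a family of $\mathcal{EL}$ ontologies of role depth one and size $O(n^4)$ over a common signature on which every learner with MEM, EX, POS and LOC can be forced to incur cost at least $2^n/(6n)$, by answers of size $O(n)$.*

Let $\Lambda$ be an $n\times n$ grid with one concept name for each cell. For $\tau\subseteq\Lambda$, let $Y_\tau$ be the conjunction of the names of the cells in $\tau$. Let $\mathcal O'_0$ contain
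$$A_k^e\sqsubseteq\exists g_k.Y_{\Lambda\setminus R}\qquad\text{and}\qquad\exists g_k.Y_V\sqsubseteq\exists g_k.Y_\Lambda$$
for all $k$, $e$, rows $R$ and columns $V$. The targets are $\mathcal O'_\tau=\mathcal O'_0\cup\mathcal G[Y_\tau]$, and $\tau$ is now a uniformly random subset of $\Lambda$. All targets entail
$$\mathcal O'_1=\mathcal O'_0\cup\{X_1\sqcap\dots\sqcap X_n\sqsubseteq G\mid X_k\in\{A_k^0,\ A_k^1,\ \exists g_k.Y_\Lambda\}\text{ for all }k\}.$$

An element that satisfies $Y_V$ for no column $V$ lacks the names of at least $n$ cells. So, in an interpretation with $q$ elements, the following fails with probability at most $q\,2^{-n}$:

$(*)$ every element that satisfies $Y_\tau$ satisfies $Y_V$ for some column $V$.

The counterpart of Lemma 5 is also proved in Appendix A.

**Lemma 6.** *If $\mathcal O'_1\not\models C\sqsubseteq D$, then $\Pr[\mathcal O'_\tau\models C\sqsubseteq D]\le(|C|+|D|+2n)\,2^{-n}$.*

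*Proof of Theorem 3.* Answer MEM according to $\mathcal O'_1$. Answer EX by Lemma 1, where $\mathcal J$ has one element labelled with $\Lambda\setminus R$ for each row $R$, and an element $d$ with $g_k$-edges to all of these for all $k$.

Answer LOC and POS as for the target $\mathcal O'_\Lambda$. This is legal whenever $(*)$ holds in the submitted interpretation. Indeed, an element that does not conform to $\mathcal O'_0$ conforms to no target. At an element that does conform to $\mathcal O'_0$, condition $(*)$ makes $\exists g_k.Y_\tau$ and $\exists g_k.Y_\Lambda$ agree.

The answer to a query of cost $q$ is thus illegal with probability at most $3nq\,2^{-n}$. While the total cost is below $2^n/(6n)$, at least half of the secrets remain consistent with all answers. One of them, say $\sigma$, meets every row, since at most a fraction $n2^{-n}$ does not.

The inclusion $A_1^0\sqsubseteq\exists g_1.Y_\sigma$ belongs to $\mathcal O'_\sigma$ and fails in the model $\mathcal J_{\{A_1^0\}}$ of $\mathcal O'_1$. By Lemma 6, only a fraction $O(n^22^{-n})$ of the targets entail it. So two inequivalent targets remain, and the learner cannot halt. ∎

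## 4 Learning $\mathcal{EL}$ and $\mathcal{ELI}$ with local queries

**Theorem 4.** *Let $\mathcal L\in\{\mathcal{EL},\mathcal{ELI}\}$. Then $\mathcal L$ ontologies are polynomial time learnable with LOC and WEQ. For a target $\mathcal O$ with $m\ge1$ inclusions, the learner poses $O(m^3|\mathcal O|^2)$ WEQ queries. Each hypothesis is an $\mathcal L$ ontology over the signature of $\mathcal O$ with at most $m$ inclusions, each of size $O(|\mathcal O|)$.*

The algorithm follows the Horn algorithm of Angluin, Frazier and Pitt [3], with products in place of intersections, as in [14]. Repeated products grow exponentially and need not be trees. So we first show how to replace them by small concepts while still making progress.

In this section all concepts are in $\mathcal L$, and all interpretations are restricted to the signature of $\mathcal O$. Put $f(x)=1$ if $x$ conforms to $\mathcal O$, and $f(x)=0$ otherwise. One LOC query evaluates $f$.

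The *type* $\mathrm{tp}(x)$ is the set of left- and right-hand sides of $\mathcal O$ that $x$ satisfies. Types are used only in the analysis. The value $f(x)$ depends only on $\mathrm{tp}(x)$, and $\mathrm{tp}(x\times y)=\mathrm{tp}(x)\cap\mathrm{tp}(y)$.

The *items* of a concept $C$ are its nodes and the pairs $(v,A)$ with $A$ in the label of node $v$. Let $\|C\|$ be their number, and let $s=\sum_{C\sqsubseteq D\in\mathcal O}(\|C\|+\|D\|)=O(|\mathcal O|)$. Homomorphisms between concepts map items to items.

For a concept $B$, let $W_B(x)$ be the conjunction of $B$ and all members of $\mathrm{tp}(x)$. A concept $C$ is *$B$-tight* if $B\to C$ and every homomorphism $W_B(C)\to C$ is onto the items of $C$. In that case $\|C\|\le\|B\|+s$.

The next two lemmas adapt minimisation and counting arguments used for learning a single query [6, 10]. The first is proved in Appendix B.

**Lemma 7.** *Let $\pi$ be a property of pointed interpretations that depends only on their type. Given $x$ and $B$ such that $\pi(x)$ holds and $B\to x$, one can compute a $B$-tight concept $C=\mathrm{Reduce}(x,B,\pi)$ such that $\pi(C)$ holds and $C\to x$. With an oracle for $\pi$, this takes time polynomial in $|x|$, $|B|$ and $|\mathcal O|$.*

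**Lemma 8.** *Let $C_1,\dots,C_p$ be $B$-tight, with $C_{i+1}\to C_i$ and $C_i\not\to C_{i+1}$ for all $i<p$. Then $p\le(2m+1)(\|B\|+s)$.*

*Proof.* The types form a descending chain, so they take at most $2m+1$ values. Suppose that $\mathrm{tp}(C_i)=\mathrm{tp}(C_{i+1})$, and let $h:C_{i+1}\to C_i$. Composing a homomorphism $W_B(C_{i+1})\to C_{i+1}$ with $h$ gives a homomorphism $W_B(C_i)\to C_i$. This is onto, so $h$ is onto the items of $C_i$.

A homomorphism between trees that is bijective on items is an isomorphism. As $C_i\not\to C_{i+1}$, it follows that $\|C_{i+1}\|>\|C_i\|$. Hence each type occurs at most $\|B\|+s$ times. ∎

We need one more operation. Given a homomorphism $h:y\to z$ with $f(z)=1$, the procedure $\mathrm{Shrink}(y,z)$ deletes elements of $z$ outside the image of $h$, one at a time, as long as some deletion keeps $f$ equal to $1$. The result $z'$ satisfies $y\to z'\to z$ and $f(z')=1$. It has at most $s$ elements outside the image of $h$. To see this, fix a homomorphism into $z'$ for each member of $\mathrm{tp}(z')$. An element outside all these images can be deleted without changing the type.

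Let $U$ be the one-element interpretation with all concept names and a loop for every role. Then $f(U)=1$. For every $x$ we have $x\to U$, and $U\times x$ is isomorphic to $x$.

**Algorithm 1.** The hypothesis is always $\mathcal H=\{S_i\sqsubseteq P_i\mid1\le i\le k\}$, and initially $k=0$. While WEQ returns an interpretation $\mathcal I$ for $\mathcal H$, do the following. When it says 'yes', output $\mathcal H$.

1. Using LOC, find $x=(\mathcal I,d)$ that conforms to exactly one of $\mathcal O$ and $\mathcal H$.
2. If $f(x)=1$, choose $i$ with $S_i\to x$ and $P_i\not\to x$. Set $P_i:=\mathrm{Reduce}(P_i\times x,\ S_i,\ f=1)$ and end this iteration.
3. Otherwise let $j$ be the least index with $S_j\not\to x$ and $f(S_j\times x)=0$. If there is none, increase $k$ by one and set $j:=k$, $S_j:=U$, and $Z_{ij}:=U$ for all $i<j$.
4. For each $i<j$, let $Y_i:=P_i$ if $S_i\to x$, and $Y_i:=S_i\times x$ otherwise. Let $V_i:=Z_{ij}\times Y_i$.
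5. Set $S_j:=\mathrm{Reduce}(S_j\times x,\ \top,\ \pi)$, where $\pi(y)$ says that $f(y)=0$ and $f(V_i\times y)=1$ for all $i<j$.
6. For each $i<j$, set $Z_{ij}:=\mathrm{Shrink}(S_i\times S_j,\ V_i\times S_j)$.
7. Set $P_j:=\mathrm{Reduce}(U,\ S_j,\ f=1)$.

The pointed interpretation $Z_{ij}$ certifies that $S_i$ and $S_j$ violate different inclusions of the target. In the propositional case, the existence of such certificates is an invariant due to Arias and Balcázar [4]. Here they are stored and tested in Step 5, since reducing $S_j$ could otherwise create a violation that is already represented.

*Proof of Theorem 4.* We show that all calls meet their preconditions and that the following hold between iterations.

- **(I1)** $f(S_i)=0$ and $f(P_i)=1$. The concept $S_i$ is $\top$-tight, and $P_i$ is $S_i$-tight. In particular $S_i\to P_i$.
- **(I2)** For $i<j$, we have $f(Z_{ij})=1$ and $S_i\times S_j\to Z_{ij}\to S_j$.

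The element in Step 1 exists because $\mathcal I$ is a model of exactly one of the two ontologies. In Step 2 the index $i$ exists because $x$ does not conform to $\mathcal H$. Moreover $f(P_i\times x)=1$ and $S_i\to P_i\times x$. So Lemma 7 applies and the invariants are kept.

Now let $f(x)=0$, so that $x$ conforms to $\mathcal H$. For every $i<j$ we claim that
$$f(Y_i)=1\qquad\text{and}\qquad S_i\times x\to Y_i\to x.$$
If $S_i\to x$, then $P_i\to x$ because $x$ conforms to $\mathcal H$, and the claim follows from (I1). Otherwise it follows from the choice of $j$.

Let $y_0=S_j\times x$, with the value of $S_j$ before Step 5. The claim and (I2), which also holds for the initial values in Step 3, give
$$f(V_i)=1\qquad\text{and}\qquad S_i\times y_0\to V_i\to y_0.$$
Hence $\mathrm{tp}(V_i\times y_0)=\mathrm{tp}(V_i)$, and so $f(V_i\times y_0)=1$. Also $f(y_0)=0$ by Step 3. Thus $\pi(y_0)$ holds. Since $\pi$ depends only on types, Lemma 7 applies.

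Let $S'_j$ be the result. As $S'_j\to y_0$, we have
$$S_i\times S'_j\to V_i\times S'_j\to S'_j,$$
and $f(V_i\times S'_j)=1$ by $\pi$. So Step 6 restores (I2) for the pairs $(i,j)$. For $l>j$, the old $Z_{jl}$ still works, because $S'_j\times S_l\to S_j\times S_l\to Z_{jl}$. Step 7 restores (I1).

*The list stays short.* Suppose that $S_i$ and $S_j$, with $i<j$, violate the same $C\sqsubseteq D\in\mathcal O$ at their roots. Then $S_i\times S_j\models C$, so $Z_{ij}\models C$. Since $f(Z_{ij})=1$, we get $Z_{ij}\models D$, and hence $S_j\models D$, a contradiction. Every $S_i$ violates some inclusion, so $k\le m$.

*Every iteration makes progress.* When an existing $S_j$ is replaced by $S'_j$, we have $S'_j\to S_j$ and $S'_j\to x$, while $S_j\not\to x$. So $S_j\not\to S'_j$, and by Lemma 8 each $S_j$ takes $O(ms)$ values. All of them satisfy $\|S_j\|\le s+1$. The same argument applies to $P_i$ in Step 2. So $P_i$ takes $O(ms)$ values while $S_i$ is unchanged, and $\|P_i\|\le2s+1$. There are therefore $O(m^3s^2)$ iterations. The loop ends only when $\mathcal H\equiv\mathcal O$.

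*Every iteration takes polynomial time.* Each $Z_{ij}$ has at most $(s+1)^2+s$ elements. Each product formed has a bounded number of factors, all of size polynomial in $|\mathcal O|$ and $|\mathcal I|$. The only homomorphism tests have a tree as their source. The homomorphisms $S_i\times S_j\to Z_{ij}$ are stored. Those needed in Step 6 are obtained, as in the argument above, by composing and pairing stored homomorphisms, projections, and homomorphisms from trees. ∎

The algorithm uses only the pointed counterexample $x$. So it also works when both membership and equivalence queries refer to conformance of pointed interpretations. Angluin's replacement of equivalence queries by random samples [1] then gives the following.

**Corollary 1.** *With pointed interpretations as examples, $\mathcal{EL}$ and $\mathcal{ELI}$ ontologies are exactly learnable in polynomial time with membership and equivalence queries, and PAC learnable in polynomial time with membership queries.*

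## 5 Discussion

For propositional Horn theories a world is a single individual, so possibility queries and local queries coincide. In $\mathcal{EL}$ they differ, and the theorem of Angluin, Frazier and Pitt extends only to local queries. An expert who points out one offending individual does not make polynomial learning possible. An expert who checks the individual chosen by the learner does, provided she also gives worlds as counterexamples.

The closest work on these two kinds of example is by Funk, Hosemann and Lutz [9]. They study finite characterisations, a necessary condition for learning with membership queries alone, and show that general $\mathcal{EL}$ ontologies need not have them for either kind. Our results show that the two kinds behave differently on general ontologies once equivalence queries are allowed. Hosemann et al. [11] study fitting ontologies to a given set of interpretations, and Klarman and Britz [13] study identifying fragments of $\mathcal{EL}$ from suitably chosen models. Khardon [12] learns function-free Horn theories from interpretations, with bounds exponential in the number of variables per clause.

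Theorem 2 uses cyclic general inclusions and a growing number of role names, and it requires hypotheses to be $\mathcal{EL}$ ontologies. We leave open whether acyclic terminologies are polynomially learnable with POS and WEQ. We also leave open whether $\mathcal{EL}$ ontologies are PAC learnable from interpretations in polynomial time with possibility queries.

## References

1. D. Angluin. Queries and concept learning. *Machine Learning* 2(4), 1988.
2. F. Baader, S. Brandt, C. Lutz. Pushing the $\mathcal{EL}$ envelope. IJCAI, 2005.
3. D. Angluin, M. Frazier, L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning* 9, 1992.
4. M. Arias, J. L. Balcázar. Construction and learnability of canonical Horn formulas. *Machine Learning* 85(3), 2011.
5. F. Baader, I. Horrocks, C. Lutz, U. Sattler. *An Introduction to Description Logic*. Cambridge University Press, 2017.
6. B. ten Cate, V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. *ACM Transactions on Database Systems* 47(4), 2022.
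7. M. R. C. Duarte, B. Konev, A. Ozaki. ExactLearner: a tool for exact learning of $\mathcal{EL}$ ontologies. KR, 2018.
8. M. Frazier, L. Pitt. Learning from entailment: an application to propositional Horn sentences. ICML, 1993.
9. M. Funk, S. Hosemann, C. Lutz. Finite characterizability of $\mathcal{EL}$ and $\mathcal{ELI}$ ontologies. arXiv:2612.17234, 2026.
10. M. Funk, J. C. Jung, C. Lutz. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. IJCAI, 2021.
11. S. Hosemann, J. C. Jung, C. Lutz, S. Rudolph. Fitting ontologies and constraints to relational structures. arXiv:2508.13176, 2025.
12. R. Khardon. Learning function-free Horn expressions. *Machine Learning* 37, 1999.
13. S. Klarman, K. Britz. Towards unsupervised ontology learning from data. DARe workshop, 2015.
14. B. Konev, C. Lutz, A. Ozaki, F. Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research* 18(201), 2018.
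15. B. Konev, A. Ozaki, F. Wolter. A model for learning description logic ontologies based on exact learning. AAAI, 2016.
16. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
17. A. Ozaki, N. Troquard. Learning ontologies with epistemic reasoning: the $\mathcal{EL}$ case. arXiv:1902.03273, 2019.

## A Proofs for Section 3

Section 3 relies on two standard tools. The covering by products in Lemma 2 is the rectangle method of communication complexity [16]. The two remaining lemmas use canonical models [2], in the following form.

Let $\mathcal T$ be an ontology whose right-hand sides are concept names or existential restrictions $\exists\rho.F$. Let $\mathcal A$ be a model of $\mathcal T$ consisting of one element $e_F\in F^{\mathcal A}$ for each such $F$. Assume that, for every model $\mathcal J$ of $\mathcal T$, the relation $\{(e_F,e)\mid e\in F^{\mathcal J}\}$ is a simulation from $\mathcal A$ to $\mathcal J$.

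Given $C$, start with the disjoint union of $\mathcal A$ and the tree of $C$. Whenever a tree node satisfies a left-hand side of $\mathcal T$, add the name on the right to its label, or add a $\rho$-edge to $e_F$ if the right-hand side is $\exists\rho.F$. The edge is added even if another witness exists. The final interpretation $\mathcal I_C$ is a model of $\mathcal T$ whose root satisfies $C$.

Let $\mathcal J\models\mathcal T$. The relation above, together with any homomorphism from the tree of $C$ into $\mathcal J$, is a simulation, and it remains one after each step. So if $\mathcal T\not\models C\sqsubseteq D$, then the root of $\mathcal I_C$ does not satisfy $D$.

### A.1 Proof of Lemma 5

Let $h=2N$. Take $\mathcal T=\mathcal O_1$, and let $\mathcal A$ be $\mathcal S$ with additional elements $\hat\jmath$ for $h<j\le\ell$. The element $\hat\jmath$ carries $E_j$, $M$ and all $Q_{i,z}$. It has $t_0$- and $t_1$-edges to $0$ and, if $j<\ell$, an $r_a$-edge to $\widehat{j+1}$ for every $a$. The element $j$ stands for $E_j$, and $\hat\jmath$ stands for $E_j\sqcap M$. This is a model of $\mathcal O_1$, and the simulation condition follows from (1)–(3). So $D$ fails at the root of $\mathcal I_C$.

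Assume that $\tau$ has the following two properties.

- **(T1)** Neither $C$ nor $D$ contains a downward path with roles $r_{\tau_1},\dots,r_{\tau_h}$.
- **(T2)** There is no $i$ such that all blocks of $\tau$ after the first satisfy $u_i+v_i=c$.

Each node ends at most one downward path of length $h$, so (T1) fails with probability at most $(|C|+|D|)N^{-h}\le(|C|+|D|)2^{-n}$. Property (T2) fails with probability at most $N^{2-n}\le2^{-n}$. It remains to show that $\mathcal O_\tau\not\models C\sqsubseteq D$.

Extend $\mathcal I_C$ to $\mathcal I'$ by new elements $p_0,\dots,p_\ell$. The element $p_j$ carries $E_j$, and it carries $Q_{i,z}$ iff $\tau_{j+1}\cdots\tau_\ell\in L_{i,j,z}$. The element $p_\ell$ also carries $M$. By (T2), the label of $p_j$ is $\{E_j\}$ for $j\le h$. Add the following edges:

- an $r_{\tau_j}$-edge from $p_{j-1}$ to $p_j$, and for every $a$ an $r_a$-edge from $p_{j-1}$ to the skeleton element $j$;
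- $t_0$- and $t_1$-edges from every element of $\mathcal I'$ to $p_0$;
- a $g_k$-edge to $p_0$ from every element that carries $A_k^0$ or $A_k^1$.

*$\mathcal I'$ is a model of $\mathcal O_\tau$.* Old elements gain no names and no $r_a$-edges, and $p_0$ carries no $Q_{c,0}$. So they still conform to $\mathcal O_0$. The elements $p_j$ satisfy (1) and (3) by construction, and (2) and (4) vacuously. Since $p_0$ satisfies $D_\tau$, only the last inclusion of $\mathcal G[D_\tau]$ remains to be checked.

We claim that $p_0$ is the only element satisfying $D_\tau$. A witnessing path $e_0,\dots,e_\ell$ with $e_0\ne p_0$ starts in $\mathcal I_C$, and so stays there. If $e_h$ were a tree node, then so would be $e_0,\dots,e_{h-1}$, contradicting (T1). Hence $e_h$ is the skeleton element $h$, the only element of $\mathcal A$ carrying $E_h$. But no path of $r_a$-edges leads from there to $M$. This proves the claim.

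So $\exists g_k.D_\tau$ holds exactly at the elements carrying $A_k^0$ or $A_k^1$. The remaining inclusion now follows from the inclusions $\alpha_\eta$, which hold in $\mathcal I_C$.

*$D$ fails at the root of $\mathcal I'$.* Consider a homomorphism from $D$ to $\mathcal I'$ at the root. For $j\ge1$, the only edge into $p_j$ is the $r_{\tau_j}$-edge from $p_{j-1}$. By (T1), the image therefore contains $p_j$ only for $j<h$. Replace each such $p_j$ by the skeleton element $j$, which has the same label.

In $\mathcal I_C$, every element has $t_0$- and $t_1$-edges to $0$, and every element carrying $A_k^e$ has a $g_k$-edge to $0$. So the replacement gives a homomorphism from $D$ to $\mathcal I_C$ at the root, a contradiction. ∎

### A.2 Proof of Lemma 6

Take $\mathcal T=\mathcal O'_1$. Let $\mathcal A$ have no edges, one element labelled with $\Lambda$, and one element $e_R$ labelled with $\Lambda\setminus R$ for each row $R$. Then $D$ fails at the root of $\mathcal I_C$. Assume that:

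- $(*)$ holds in $\mathcal I_C$;
- $\tau$ contains no column;
- no node of $D$ carries a set of cells that meets every row and is contained in $\tau$.

These fail with probability at most $(|C|+n)2^{-n}$, $n2^{-n}$ and $|D|2^{-n}$, respectively. Obtain $\mathcal I'$ by adding an element $p$ labelled with $\tau$, and a $g_k$-edge to $p$ from every element carrying $A_k^0$ or $A_k^1$.

As $\tau$ contains no column, $\mathcal I'\models\mathcal O'_0$. The inclusions $A_k^e\sqsubseteq\exists g_k.Y_\tau$ hold by construction. An element satisfying $\exists g_k.Y_\tau$ either carries some $A_k^e$ or, by $(*)$ and $\mathcal O'_0$, satisfies $\exists g_k.Y_\Lambda$ in $\mathcal I_C$. If this is so for all $k$, then it carries $G$, because $\mathcal I_C\models\mathcal O'_1$. Hence $\mathcal I'\models\mathcal O'_\tau$.

Suppose that $D$ maps to $\mathcal I'$ at the root. A node sent to $p$ is a leaf whose label is contained in $\tau$, and so misses some row $R$. It is reached by a $g_k$-edge from a node whose image carries some $A_k^e$. That image also has a $g_k$-edge to $e_R$, so the leaf can be sent to $e_R$ instead. Doing this for all such leaves maps $D$ to $\mathcal I_C$ at the root, a contradiction. Thus $\mathcal O'_\tau\not\models C\sqsubseteq D$. ∎

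## B Proofs for Section 4

### B.1 Proof of Lemma 7

Let $x=(\mathcal I,d)$. Call $y$ *acceptable* if $B\to y$ and $\pi(y)$ holds. We use the following observation.

$(\dagger)$ If $y$ is acceptable, then so is every subinterpretation of $y$, with the same distinguished element, that still satisfies $W_B(y)$.

Indeed, such a subinterpretation satisfies $B$ and has the same type as $y$.

At stage $k$ we hold an acceptable $y$ and a homomorphism $g:y\to x$. The interpretation $y$ consists of an $\mathcal L$ tree $T$ of depth at most $k$, together with a private copy of $\mathcal I$ for each node $v$ of depth exactly $k$. The node $v$ is identified with $g(v)$ in its copy, and $g$ maps each copy identically onto $\mathcal I$. At stage $0$ we have $y=x$. While $T$ has a node of depth $k$, we pass to stage $k+1$ in two steps.

*Unfolding.* For each node $v$ of depth $k$, remove its copy of $\mathcal I$, keeping $v$ and its label. For each role $\rho$ and each $\rho$-successor $e$ of $g(v)$ in $\mathcal I$, give $v$ a $\rho$-child, and identify this child with $e$ in a new copy of $\mathcal I$. Here $\rho$ ranges over role names, and also over their inverses if $\mathcal L=\mathcal{ELI}$.

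The result $y'$ maps homomorphically to $y$, by sending the new copies onto the old ones. Conversely, every concept that holds in $y$ at a node $v$ of $T$ holds at $v$ in $y'$. This follows by induction on the concept, and the only non-trivial case is $\exists\rho.C'$. If it is witnessed along an edge of $T$, the induction hypothesis applies. Otherwise it is witnessed along an edge inside the copy attached to $v$, by some element $e$. Then $C'$ holds at $g(e)$ in $\mathcal I$. So it holds at the corresponding child of $v$, which carries a full copy of $\mathcal I$.

Thus $y$ and $y'$ satisfy the same concepts, and $y'$ is acceptable.

*Pruning.* As long as some non-root node of the tree can be removed, together with everything below it, so that the result is acceptable, remove it.

Let $y$ be the outcome, and fix a homomorphism $W_B(y)\to y$. Its image is connected and contains the root. If it missed a tree node, it would miss everything below that node, and by $(\dagger)$ pruning could continue. So the tree has at most $\|B\|+s$ nodes.

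Consequently, at some stage $k\le\|B\|+s$ there is no node of depth $k$, and $y$ is an $\mathcal L$ concept. Every intermediate interpretation has polynomially many tree nodes and copies of $\mathcal I$.

Finally, remove subtrees and single concept names from $y$, as long as some such removal leaves it acceptable. The resulting concept $C$ is acceptable, and $C\to x$. If a homomorphism $W_B(C)\to C$ missed an item, then $(\dagger)$ would allow a further removal. So $C$ is $B$-tight. All steps take polynomial time, and none of them requires knowing $s$. ∎
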